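# The Cost of Estimating Localized Persistence by Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Persistence diagrams of $r$-hop neighborhoods are added to graph neural networks on the premise that message passing cannot extract them by itself. The usual support for this premise, a comparison with Weisfeiler–Leman tests, no longer applies once nodes have identifiers. We study networks on $n$-node graphs with identifiers, shared randomness and $O(\log n)$-bit coordinates. Each node must estimate the point counts of the diagrams of its distance filtration, with additive error $\epsilon$ times the volume of its neighborhood. For every fixed $r\ge2$, the least product of depth and width that suffices on all graphs is $2^{\Theta(1/\epsilon)}$. It is polynomial in $1/\epsilon$ for $r=1$, and for counting nodes and edges at any fixed radius. The upper bound also estimates all diagrams in linear total time for fixed $r$ and $\epsilon$. The lower bound construction yields node classification tasks on sparse graphs that 2-hop persistence solves in near-linear time, with inverse polylogarithmic margin. On these tasks, networks with depth times width $n^{0.99}$ have accuracy at most $1/2+o(1)$, even with a virtual node, random-walk encodings, curvature and counts of bounded-size subgraphs.

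## 1 INTRODUCTION

Graph neural networks are often supplied with structural features that are computed before training. Zhao et al. (2020) introduced topological features of this kind for node classification. Their Persistence Enhanced Graph Network takes the 1-hop or 2-hop neighborhood of every node, filters it by the distance to the center, and reweights messages using the resulting persistence diagrams.

The basic question about this design is whether the topological module is needed. Zhao et al. show that local diagrams separate the communities of a block model, but they point out that degrees may suffice there. Later work shows that the diagrams distinguish graphs that Weisfeiler–Leman (WL) tests cannot (Yan et al., 2025). Such results limit anonymous networks only. With identifiers and unlimited width, $r+1$ layers let every node learn its entire $r$-hop neighborhood. The question is therefore how large a network must be. The answer should also allow for error, since a learned model only needs approximate features.

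An example indicates where the difficulty lies. Suppose the nodes at distance two from $u$ form either many short loops, or half as many loops of twice the length. Node and edge counts agree in the two cases. Walking around one loop tells them apart, and this is cheap when each center is treated separately. In message passing, however, many centers communicate through the same few nodes, and each center sees different loops. We show that in the worst case these nodes must carry separate information for exponentially many centers. We also show that nothing worse can happen.

We measure error relative to the volume of a neighborhood, that is, the sum of its degrees. Coordinates have $O(\log n)$ bits. We make three contributions.

- We prove that, for fixed $r\ge2$, estimating localized persistence with error $\epsilon$ on all graphs takes depth times width $2^{\Theta(1/\epsilon)}$. Node and edge counts, and persistence at $r=1$, take only $\mathrm{poly}(1/\epsilon)$.
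- We give an algorithm with the same guarantee that handles all neighborhoods in time $2^{O(1/\epsilon)}r|E|$. Building the neighborhoods one at a time can take $\Omega(n|E|)$ time.
- We construct node classification tasks that 2-hop persistence solves with inverse polylogarithmic margin, and on which message passing needs depth times width $n^{1-\delta}$, for any prescribed $\delta>0$. This remains true when the network receives a range of other common structural features.

The lower bounds concern constructed instances, and networks that are run once on the whole graph. They do not cover global attention, or networks that keep a state for every pair of nodes.

**Related Work.** The expressive power of persistence on graphs has mainly been studied through the pairs of graphs it distinguishes (Horn et al., 2022; Immonen et al., 2023; Yan et al., 2025; Franco et al., 2026). Yan et al. (2022) identify the computation of all local diagrams as a bottleneck and train a network to approximate them. That network is run separately on each neighborhood, and its accuracy is assessed empirically. Loukas (2020a,b) proves depth and width lower bounds, valid with identifiers, for problems such as cycle detection and isomorphism. Alon and Yahav (2021) study the underlying bottleneck. We know of no earlier tight bound, in terms of accuracy, for localized persistence.

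Our upper bound combines the min-hash propagation of Cohen (1997), used in graph networks by Chamberlain et al. (2023), with the reduction to small components of Chazelle et al. (2005). Exponential overheads for simulating local exploration also occur in graph streams (Peng and Sohler, 2018; Chiplunkar et al., 2022).

Our lower bound uses a standard cut argument and a bit gadget like that of Abboud et al. (2016). Gap cycle counting as a source of hardness appears in Verbin and Yu (2011). The main ingredient comes from catalytic computation (Buhrman et al., 2014): every Boolean function has a branching program of small amortized size (Potechin, 2017; Cook and Mertz, 2022, 2024). We turn these upper bounds on computation into lower bounds on the estimation of Betti numbers.

**Outline.** Section 2 defines the features and the networks, and states the theorems. Section 3 describes the estimating network, and Section 4 the hard instances. The proofs are in the Supplementary Material that follows the references.

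## 2 LOCALIZED PERSISTENT HOMOLOGY

**Graph Setting.** Let $G=(V,E)$ be a simple graph with $n$ nodes, none isolated. Edge lengths are positive integers bounded by a fixed polynomial in $n$. The *volume* of a set of nodes is the sum of their degrees in $G$. Given a radius $r$, let $B_u$ be the set of nodes within $r$ hops of $u$. Let $G_u$ be the subgraph it induces, and $\mathrm{vol}_u$ its volume.

The filter value $f_u(x)$ is the least length of a path from $u$ to $x$ with at most $r$ edges. It is $\infty$ outside $B_u$. For unit lengths, which all our lower bounds use, it is the hop distance on $B_u$. We write $G_u[a,b]$ and $G_u[a,\infty)$ for the subgraphs of $G_u$ induced by the nodes with values in these intervals.

**Persistence Diagrams.** Let $\mathrm{Dg}_0G_u$ be the 0-dimensional diagram of the superlevel-set filtration. Let $\mathrm{Dg}_1G_u$ be the 1-dimensional extended diagram, with one point for each independent loop (Cohen-Steiner et al., 2009). We keep the two diagrams separate. For real $a\le b$ put

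$$
\begin{aligned}
\rho^0_u(a,b)&=\#\{\text{components of }G_u[a,\infty)\text{ containing a node of value}\ge b\},\\
\rho^1_u(a,b)&=\beta_1(G_u[a,b]).
\end{aligned}
$$

The first number counts the points of $\mathrm{Dg}_0G_u$ born at or above $b$ and still alive at $a$. The second counts the points of $\mathrm{Dg}_1G_u$ with both coordinates in $[a,b]$, including those on the diagonal. Indeed, in a graph, the cycles born by level $b$ on the way up and dead by level $a$ on the way down are exactly the cycles of $G_u[a,b]$. Thus $\rho_u^i$ determines $\mathrm{Dg}_iG_u$.

For comparison, let $N^0_u(a,b)$ and $N^1_u(a,b)$ be the numbers of nodes and edges of $G_u[a,b]$. These determine its Euler characteristic.

**Persistence Images.** For unit lengths the diagrams lie on the integer grid, and each multiplicity is a signed sum of at most four values of $\rho^i_u$. A pixel of a persistence image (Adams et al., 2017) is then a fixed linear combination of $O(r^2)$ such values. Estimates of $\rho^i_u$ therefore give estimates of the image.

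**Definition 1.** *A* message passing network *of depth $L$ and width $w$ keeps at each node $v$ a state $h_v^\ell$ of $w$ words, each of $\lceil\log_2n\rceil$ bits. The state $h_v^0$ depends on the features of $v$, which include a distinct identifier in $\{1,\dots,n\}$. Then*

$$
h_v^\ell=\Phi^\ell\Big(h_v^{\ell-1},\ \{\!\{(h_x^{\ell-1},e_{vx}):x\sim v\}\!\}\Big),\qquad \ell=1,\dots,L,
$$

*where $e_{vx}$ holds the length and any other features of the edge. The output at $v$ is a function of $h_v^L$. All maps are arbitrary. They may depend on $n$ and on a shared random seed that is independent of the graph.*

This includes the usual convolutional networks and networks with attention over neighbors, at this precision. The networks we construct aggregate only by taking minima of messages.

**Definition 2.** *Let $S$ be one of $\rho^0,\rho^1,N^0,N^1$. Random outputs $\widehat S_u$* estimate $S(a,b)$ with error $\epsilon$ *if, for every graph and every node $u$,*

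$$
\mathbb E\,\big|\widehat S_u-S_u(a,b)/\mathrm{vol}_u\big|\le\epsilon .
$$

*The* cost *of $S$ is the least product $Lw$ such that, for every $n$ and all $a\le b$, some network of depth $L$ and width $w$ achieves this from identifiers and lengths alone.*

### 2.1 Main Results

**Theorem 1.** *Fix $r\ge1$ and let $\epsilon\to0$.*

*(a) The costs of $N^0$ and $N^1$ are at most polynomial in $1/\epsilon$.*

*(b) If $r=1$, the costs of $\rho^0$ and $\rho^1$ are at most polynomial in $1/\epsilon$.*

*(c) If $r\ge2$, the costs of $\rho^0$ and $\rho^1$ are both $2^{\Theta(1/\epsilon)}$.*

*The upper bound in (c) uses depth $r+O(1/\epsilon)$ and a width independent of $r$, and only its output map depends on $(a,b)$. The lower bound holds for unit lengths and $a=b=r$.*

**Theorem 2.** *The following hold on a word RAM, for $i\in\{0,1\}$ and $0<\epsilon<1$.*

*(a) For any $r$, after preprocessing in expected time $2^{O(1/\epsilon)}r|E|$, any $\rho_u^i(a,b)$ can be estimated with error $\epsilon$ in time $2^{O(1/\epsilon)}$.*

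*(b) For $r\le2$ and given $a\le b$, estimates of $\rho^i_u(a,b)$ with error $\epsilon$ can be computed for all $u$ in expected time $\mathrm{poly}(1/\epsilon)\,|E|$.*

For the last theorem, the *standard features* are the following.

- Degrees, the exact counts $N^0$ and $N^1$ at any radius, and 1-WL colors, including the color a node receives when it is itself marked.
- The entries at nodes and edges of any function of the adjacency matrix, Laplacian or normalized Laplacian. These cover random-walk and heat-kernel encodings.
- The Jaccard index and the Ollivier–Ricci curvature of each edge.
- The number of copies of each pattern of bounded size through each node and edge.

A *virtual node* is an extra node of the same width that exchanges messages with all others.

**Theorem 3.** *Fix $c>0$ and $\eta<c/(1+c)$, and let $r=2$. For infinitely many $n$ there is a distribution on $n$-node graphs, with unit lengths and at most $3n$ edges, in which $n^{c/(1+c)+o(1)}$ target nodes carry independent uniform binary labels, such that the following hold.*

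*(a) All targets have the same volume $\mathrm{vol}_u$. For each $i\in\{0,1\}$, the diagram $\mathrm{Dg}_iG_u$ of a target depends only on its label. The multiplicities of the point $(2,1)$ for the two labels differ by at least $\mathrm{vol}_u/\log^{2+c}n$.*

*(b) All labels can be recovered, with probability $1-o(1)$, in expected time $n\log^{O(1)}n$.*

*(c) Every message passing network with $Lw\le n^\eta$ labels an expected fraction of at most $1/2+o(1)$ of the targets correctly. This holds even with a virtual node and the standard features.*

By (a), a threshold on one pixel of either persistence image classifies every target, provided the pixel responds to the point $(2,1)$. The exponent in (c) can be taken close to 1, which is the limit. These graphs have bounded diameter, so constant depth and width $O(n)$ let every node learn the whole graph.

## 3 A NETWORK THAT ESTIMATES PERSISTENCE

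The network writes $\rho^i_u$, up to a small error, as a sum over small pieces of the graph. It then lets every node sample the pieces near it. Since the pieces are defined without reference to a center, all nodes can share one sampling process.

### 3.1 Diagrams as Sums over Items

Set $t=\lceil2/\epsilon\rceil$. There are three kinds of *items*, each with an ordered list of *terminals*:

- a node $x$, with terminal $x$;
- a *half-edge*, which is an ordered pair $(x,y)$ of adjacent nodes, with terminals $x,y$;
- a *cluster*, which is a nonempty connected set $C$ of volume at most $t$. Its terminals are the nodes of $C$, followed by their neighbors outside $C$, each group ordered by identifier.

An item has at most $2t$ terminals. Its *header* records its kind, its number of terminals, the identifier of its first terminal and, for a cluster, $|C|$. Its *profile at $u$* is the header together with the values of $f_u$ at the terminals. Let $X_u$ be the set of items with a terminal in $B_u$.

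We define three scores, which are zero in all cases not listed.

- $\nu=1$ on half-edges whose first terminal is in $B_u$.
- $\gamma^0=1$ on clusters that are components of $G_u[a,\infty)$ and contain a node of value at least $b$.
- $\gamma^1=-1$ on nodes of $G_u[a,b]$, $\gamma^1=\frac12$ on its half-edges, and $\gamma^1=1$ on clusters that are components of it.

Each score can be read from the profile. In particular, a cluster is a component exactly when $f_u$ lies in the interval on $C$ and outside it on the other terminals.

**Lemma 1.** *Let $\Gamma=3+2^{t+1}$. Each node lies in at most $2^t$ clusters, and $|X_u|\le\Gamma\,\mathrm{vol}_u$. Moreover,*

$$
\sum_{X_u}\nu=\mathrm{vol}_u,\qquad 0\le\rho^i_u(a,b)-\sum_{X_u}\gamma^i\le \mathrm{vol}_u/t .
$$

*If clusters are omitted, the bound on $|X_u|$ holds with $\Gamma=3$.*

### 3.2 Sampling by Minimum Aggregation

Let $M=\lceil(16\Gamma/\epsilon)^2\rceil$. The seed gives every item $M$ independent random ranks. The network has a channel $(q,j)$ for each ranking $q$ and each terminal position $j$. At a node $y$, this channel starts with the lexicographically least triple

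$$
(\text{$q$-th rank of }I,\ \text{header of }I,\ 0)
$$

over the items $I$ whose $j$-th terminal is $y$. It starts with $\infty$ if there is no such item. Then $r$ layers apply, in every channel, the update

$$
h_v\leftarrow\min\Big(h_v,\ \min_{x\sim v}\big(h_x+(0,0,\mathrm{length}(vx))\big)\Big). \tag{1}
$$

**Lemma 2.** *A network of depth $r+O(t)$ and width $2^{O(t)}$ gives every node $u$ the profiles of $M$ items. Conditioned on an event of probability at least $1-\epsilon/16$, the items of any one node $u$ are independent and uniform in $X_u$. If clusters are omitted and $\Gamma=3$, depth $r+1$ and width $\mathrm{poly}(1/\epsilon)$ suffice.*

For a score $\gamma$, the node forms the sample means $\bar\gamma$ and $\bar\nu$. It outputs $\bar\gamma/\bar\nu$ clipped to $[0,1]$, or $0$ if $\bar\nu=0$.

**Lemma 3.** *Suppose $|\gamma|\le1$, $0\le S\le\mathrm{vol}_u$ and $0\le S-\sum_{X_u}\gamma\le\mathrm{vol}_u/t$. Then the output differs from $S/\mathrm{vol}_u$ by at most $\epsilon$ in expectation.*

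The exponential width comes entirely from the clusters. For $r=1$ they can be avoided, because a center can question its neighbors directly. The next section shows that for $r\ge2$ no method avoids an exponential cost.

## 4 HARD INSTANCES

### 4.1 Permutation Programs

A *program* of length $T$ on $s$ bits consists of a set $\Omega$ of size $m$ and steps $(i_j,\pi_j^0,\pi_j^1)$ for $j=1,\dots,T$. Here $i_j\in\{1,\dots,s\}$, and $\pi_j^0,\pi_j^1$ are permutations of $\Omega$. On input $z\in\{0,1\}^s$ the program computes

$$
\pi_z=\pi_T^{z_{i_T}}\circ\dots\circ\pi_1^{z_{i_1}} .
$$

Let $\Omega=\Omega'\times\mathbb F_p$ for a prime $p$. The program *encodes* $g:\{0,1\}^s\to\{0,1\}$ if $\pi_z(x,y)=(x,y+g(z))$ for all $x,y,z$. The number $\kappa_z$ of cycles of $\pi_z$ is then $m$ if $g(z)=0$, and $m/p$ if $g(z)=1$.

**Lemma 4.** *In each of the following cases every $g$ is encoded by a program, with $\Omega$ and the indices $i_j$ independent of $g$.*

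*(i) $s$ is even, $p=2$, $T=4s+8$ and $\log_2m=2^{s/2+1}+1$.*

*(ii) $s=kd$ for positive integers $k$ and $d$, $D=k(2^d-1)$, $p$ is a prime with $D<p\le2D$, $T=(D+1)(s+2)$ and $m=p^{k+2}$.*

The techniques behind this lemma are known. Part (i) uses a cancellation that goes back to Ben-Or and Cleve (1992), and is a form of the bounds of Potechin (2017) and Cook and Mertz (2022). Part (ii) is the interpolation method of Cook and Mertz (2024); see also Goldreich (2024). The supplement proves both in the form we need.

### 4.2 From Programs to Graphs

Fix $r\ge2$ and one of the programs of Lemma 4, with $m\ge r$. Both cases satisfy $T\ge2s+1$ and $m\ge2^s$. The graph $G(g)$ has unit lengths and the following nodes.

- **States** $(j,\omega)$, for $j\in\mathbb Z_T$ and $\omega\in\Omega$.
- **Gates** $(j,\sigma,\omega)$, for $j=1,\dots,T$, $\sigma\in\{0,1\}$ and $\omega\in\Omega$. This gate is adjacent to the states $(j-1,\omega)$ and $(j,\pi_j^\sigma(\omega))$.
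- **Wires.** There are $2s+1$ paths of $r-1$ nodes each, named $*$ and $(i,\sigma)$. Each has a bottom and a top end, which coincide when $r=2$. The top of $*$ is adjacent to every state. The top of $(i,\sigma)$ is adjacent to every gate $(j,\sigma,\omega)$ with $i_j=i$.
- **Targets** $u_z$, for $z\in\{0,1\}^s$. The target $u_z$ is adjacent to the bottoms of the wires $*$ and $(1,z_1),\dots,(s,z_s)$, which it *selects*. Its label is $g(z)$.

We call states and gates *inner* nodes, and all others *outer* nodes. The node set and the identifiers do not depend on $g$.

The target $u_z$ sees exactly the gates that the program uses on input $z$. These gates join the states into $\kappa_z$ loops, and the loops account for a constant fraction of the whole graph.

**Lemma 5.** *The graph $G(g)$ satisfies $3Tm\le n\le5Tm$ and $|E|\le9Tm$. Let $u=u_z$. Then $\mathrm{vol}_u$ is independent of $z$ and $g$. So is $\rho^i_u(a,b)$ for integers $0\le a\le b\le r$, except that*

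$$
\rho^i_u(r,r)=\kappa_z+C_i\qquad(i=0,1),
$$

*where $C_i$ is independent of $z$ and $g$. The two possible values of $\rho_u^i(r,r)$ differ by at least $\mathrm{vol}_u/(36T)$.*

The point $(r,r-1)$ has the following multiplicities in $\mathrm{Dg}_0G_u$ and $\mathrm{Dg}_1G_u$ respectively:

$$
\rho^0_u(r,r)-\rho^0_u(r-1,r),\qquad \rho^1_u(r-1,r)-\rho^1_u(r,r)-\rho^1_u(r-1,r-1). \tag{2}
$$

So each diagram reveals the label at a point off the diagonal. The two changes have opposite signs, so it matters here that the diagrams are kept separate.

### 4.3 The Bottleneck

There are $2^s$ labels, and all messages to the targets pass through $2s+1$ wire nodes and the virtual node.

**Lemma 6.** *Let $g$ be uniformly random. Let $F$ be the collection of all features, determined by $g$, at the targets and their incident edges, and let $H(F)$ be its entropy in bits. For any network, with or without a virtual node, the expected fraction of correctly labeled targets is at most*

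$$
\frac12+\sqrt{\frac{(2s+2)Lw\lceil\log_2n\rceil+H(F)}{2^{s+1}}}.
$$

**Lemma 7.** *For the standard features, with patterns of at most $\ell$ nodes, $H(F)=O_\ell(s^\ell\log n)$.*

**The Scale of the Error.** One could measure the error relative to $|E(G_u)|$ in place of $\mathrm{vol}_u$. The two are comparable in graphs of bounded degree. In general, the smaller scale makes even counting expensive, so it cannot isolate the role of topology.

To see this, take $k$ hubs with $k$ private neighbors each. Add a target for each pair of hubs, adjacent to both. Join the two private sets by a perfect matching exactly when the target's random label is 1. For $r=2$, the number $|E(G_u)|$ is $4k-2$ or $5k-2$ according to the label. The proof of Lemma 6, with $\binom k2$ labels and $k$ hubs, gives $Lw=\Omega(\sqrt n/\log n)$ for a small constant relative error in the edge count.

## 5 CONCLUSION

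When error is measured relative to volume, message passing can reproduce localized persistence with a size that does not depend on the graph. From radius two on, that size is exponential in $1/\epsilon$, whereas counting needs only polynomial size. At inverse polylogarithmic accuracy, explicit topological preprocessing takes near-linear time and solves tasks that are out of reach for message passing networks of nearly linear depth times width.

Two questions remain. Depth times width $n^{o(1)}$ suffices when $\epsilon\log n\to\infty$, while $n^{\Omega(1)}$ is needed at $\epsilon=\log^{-2-c}n$ for infinitely many $n$. We do not know where in between the transition lies. We also do not know whether the obstruction found here occurs in natural random graph models or in data.

## SUPPLEMENTARY MATERIAL

### A Proofs of the Upper Bounds

**Proof of Lemma 1.** Let $C$ be a cluster containing $x$. Explore $C$ from $x$ by breadth-first search, in identifier order. For each half-edge starting in $C$, record whether its other end is in $C$. This gives at most $t$ bits, which we pad with zeros to length $t$. The search can be replayed from this string, so $x$ lies in at most $2^t$ clusters.

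The set $X_u$ contains at most $\mathrm{vol}_u$ nodes and $2\,\mathrm{vol}_u$ half-edges. A cluster with terminal $y$ contains $y$ or a neighbor of $y$. Hence $X_u$ contains at most $\sum_{y\in B_u}(1+\deg y)2^t\le2^{t+1}\mathrm{vol}_u$ clusters.

The identity for $\nu$ is immediate. Recall that $\beta_1$ equals edges minus nodes plus components. For either $i$, the difference $\rho_u^i-\sum\gamma^i$ therefore counts components that are not clusters. These are disjoint subsets of $B_u$, each of volume greater than $t$. So there are at most $\mathrm{vol}_u/t$ of them. ∎

**Proof of Lemma 2.** *Learning the clusters.* A message may depend on the states of both ends of its edge. For $t+1$ layers, every node sends its identifier to each neighbor that has not yet stored it, and the receiver stores the least identifier it gets. Each node then knows whether it is *light*, meaning of degree at most $t$. A light node also knows its adjacency list. By giving each neighbor its own block of coordinates, it can receive all their messages separately under minimum aggregation.

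For light $x$, let $U_j(x)$ be the set of nodes joined to $x$ by a path with at most $j$ edges and volume at most $t$. Such a path is a cluster, so $|U_j(x)|\le t2^t$. We have

$$
U_{j+1}(x)\subseteq\{x\}\cup\bigcup_{v\sim x,\ v\text{ light}}U_j(v),
$$

and every path witnessing membership in $U_{j+1}(x)$ lies inside $U_{j+1}(x)$. So $x$ can compute $U_{j+1}(x)$, with the adjacency lists of its members, from the corresponding data of its neighbors. After $t$ such layers, $x$ knows every cluster containing it, with all its terminals. These layers have width $2^{O(t)}$.

*Initial values.* Ranks are independent and uniform in $\{1,\dots,R\}$, where $R=\lceil8M\Gamma^2n^4/\epsilon\rceil$. The seed specifies them as a function of the ranking, the header and the identifiers of the terminals. Every item with terminal $y$ is known to $y$, or can be computed in a message to $y$ from a neighbor. So one more layer initializes the channels. Without clusters, this is the only layer needed before (1). A channel occupies $O(t)$ words, which gives the stated widths.

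*Propagation.* By the count in Lemma 1, applied to all of $V$, there are at most $\Gamma n^2$ items. Hence the probability that some ranking has a tie is at most $M(\Gamma n^2)^2/(2R)\le\epsilon/16$. Condition on there being no tie. The $M$ rankings are then independent uniform orderings of the items.

By induction, after $\ell$ applications of (1), channel $(q,j)$ at $u$ holds the least triple (rank, header, length), taken over all items and all walks with at most $\ell$ edges from $u$ to their $j$-th terminal. For $\ell=r$, this is the least-ranked item whose $j$-th terminal is in $B_u$, together with the value of $f_u$ at that terminal.

The least rank over all $j$ thus identifies the least-ranked item $I_q$ of $X_u$. If the $j$-th terminal of $I_q$ is in $B_u$, channel $(q,j)$ shows $I_q$ and the value of $f_u$. Otherwise the channel does not show $I_q$, and the value is $\infty$. So $u$ knows the profile of $I_q$. The items $I_1,\dots,I_M$ are independent and uniform in $X_u$. ∎

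**Proof of Lemma 3.** Condition on the event of Lemma 2. Put $\theta=\sum_{X_u}\gamma/\mathrm{vol}_u$ and $\mu=\mathbb E\bar\nu=\mathrm{vol}_u/|X_u|\ge1/\Gamma$. Then $|\theta|\le1$ and $|\theta-S/\mathrm{vol}_u|\le\epsilon/2$.

On a uniform item, $\gamma-\theta\nu$ has mean zero and absolute value at most 2. Hence $\mathbb E|\bar\gamma-\theta\bar\nu|\le2/\sqrt M$. When $\bar\nu\ge\mu/2$, we have $|\bar\gamma/\bar\nu-\theta|\le2\Gamma|\bar\gamma-\theta\bar\nu|$. This contributes at most $4\Gamma/\sqrt M\le\epsilon/4$ to the expected error.

By Chebyshev's inequality, $\Pr(\bar\nu<\mu/2)\le4/(M\mu)\le\epsilon/16$. Clipping never increases the error, and bounds it by 1 on the exceptional events. The total is at most $\epsilon(\frac12+\frac14+\frac1{16}+\frac1{16})<\epsilon$. ∎

**Proof of the upper bounds in Theorem 1.** For (c), combine Lemmas 1–3. Only the scores depend on $(a,b)$.

For (a), omit clusters. Give score 1 to the nodes of $G_u[a,b]$, or score $\frac12$ to its half-edges, and apply Lemmas 2 and 3.

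For (b), again omit clusters, and move their scores to the nodes. That is, for each cluster $C$ of score 1, add $1/|C|$ to the score of every node of $C$. These clusters are disjoint, so all scores stay in $[-1,1]$. Their sum is unchanged, and Lemma 3 applies with $\Gamma=3$.

To score a sampled node $x$, the center $u$ searches the relevant subgraph from $x$. It stops once the nodes found have volume greater than $t$. This takes at most $t+1$ questions of the following form: given $y$, report $f_u(y)$ and, if $y\in B_u$ is light, its adjacency list.

Light nodes learn their lists as in Lemma 2. For $r=1$, one layer answers a question: $u$ holds the identifier of $y$ in its state, and the neighbor with that identifier replies. If there is no reply and $y\ne u$, then $y\notin B_u$. The $M$ searches run in parallel, with depth $O(t)$ and width $\mathrm{poly}(1/\epsilon)$. ∎

**Proof of Theorem 2.** For (a), simulate the network of Theorem 1(c). There are at most $2\Gamma|E|$ items, whose ranks are drawn once and stored in a hash table. Each layer takes time $2^{O(t)}$ per edge, and each output takes time $2^{O(t)}$.

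For (b), use the estimator of Theorem 1(b), and answer the questions directly. When $r\le2$, the value $f_u(y)$ is found in expected time $O(\deg u)$ by looking up, in a hash table, the possible edges from $y$ to $u$ and to its neighbors. The searches take total expected time $\sum_uO(Mt(\deg u+t))=\mathrm{poly}(1/\epsilon)|E|$. The sampling obeys the same bound. ∎

### B Proofs of the Lower Bounds

**Proof of Lemma 4.** A step that ignores the input is obtained by taking $i_j=1$ and $\pi_j^0=\pi_j^1$.

(i) Let $A=\mathbb F_2^{s/2}$ and write $z=(\alpha,\alpha')\in A\times A$. Let $\Omega=\mathbb F_2^A\times\mathbb F_2^A\times\mathbb F_2$, with elements $(x,x',y)$, and put

$$
Q(x,x')=\sum_{\xi,\xi'\in A}g(\xi,\xi')\,x_\xi\,x'_{\xi'} .
$$

Let $Y$ add $Q(x,x')$ to $y$. Let $X$ flip $x_\alpha$, and let $X'$ flip $x'_{\alpha'}$. The sequence $Y,X,Y,X',Y,X,Y,X'$ restores $x$ and $x'$. By bilinearity, it adds to $y$ the value

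$$
Q(x,x')+Q(x+e_\alpha,x')+Q(x+e_\alpha,x'+e_{\alpha'})+Q(x,x'+e_{\alpha'})=Q(e_\alpha,e_{\alpha'})=g(z).
$$

The map $Y$ is one step. To perform $X$, permute the coordinates of $x$ by $\xi\mapsto\xi+\alpha$, using one step for each bit of $\alpha$. Then flip coordinate $0$, and repeat the permutation. This takes $s+1$ steps, as does $X'$. The total is $4+4(s+1)$.

(ii) Read $z$ as $k$ integers in $\{0,\dots,2^d-1\}$, and hence as a point $\tilde z\in\mathbb F_p^k$. Since $p>D\ge2^d-1$, interpolation gives a polynomial $P$, of degree less than $2^d$ in each variable, with $P(\tilde z)=g(z)$ for all $z$. Let $Q$ be the homogeneous polynomial of degree $D$ in $k+1$ variables with $Q(1,\cdot)=P$. Put $v=(1,\tilde z)$.

For $x\in\mathbb F_p^{k+1}$, the polynomial $j\mapsto Q(x+jv)$ has degree at most $D$, and its coefficient of $j^D$ is $Q(v)=g(z)$. Taking the $D$-th finite difference gives

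$$
\sum_{j=0}^D\zeta_j\,Q(x+jv)=g(z),\qquad \zeta_j=\frac{(-1)^{D-j}}{D!}\binom Dj ,
$$

where $D!$ is invertible because $p>D$.

Take $\Omega=\mathbb F_p^{k+1}\times\mathbb F_p$, with elements $(x,y)$. For $j=0,\dots,D$, first add $\zeta_jQ(x)$ to $y$. Then translate $x$ by $v$ if $j<D$, and by $-Dv$ if $j=D$. This restores $x$ and adds $g(z)$ to $y$. Since $v$ is an affine function of the bits of $z$, each translation takes $s+1$ steps. ∎

**Proof of Lemma 5.** Direct counting gives

$$
n=3Tm+(2s+1)(r-1)+2^s,\qquad |E|=7Tm+(2s+1)(r-2)+(s+1)2^s ,
$$

and the size bounds follow from $T\ge2s+1$ and $m\ge\max(2^s,r)$.

Give targets height $0$, wire nodes heights $1,\dots,r-1$ from bottom to top, and inner nodes height $r$. An edge changes height by at most one. So a path of at most $r$ edges from $u$ to an inner node must go straight up a selected wire. The inner nodes of $B_u$ are therefore all states and the gates $(j,z_{i_j},\omega)$, and they are at distance exactly $r$.

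These nodes induce a 2-regular graph $P_z$ on $2Tm$ nodes. Following it through the $T$ steps leads from $(0,\omega)$ to $(0,\pi_z(\omega))$. Hence $P_z$ is a disjoint union of $\kappa_z$ cycles. Each of its nodes has exactly one outer neighbor, the top of a selected wire, at distance $r-1$ from $u$.

A path of at most $r$ edges from $u$ to an outer node contains no inner node. So the outer part of $G_u$, with its filter values, does not depend on $g$. It is also the same for all $z$, up to exchanging wires $(i,0)$ and $(i,1)$ and renaming the targets accordingly. These exchanges preserve degrees in $G(g)$. States have degree 5 and gates have degree 3. Thus $\mathrm{vol}_u$ is independent of $z$ and $g$.

Now consider the subgraph of $G_u$ on an interval of integer levels. There are three cases.

- If the interval omits level $r$, the subgraph has only outer nodes.
- If it contains levels $r-1$ and $r$, then all of $P_z$ lies in the component of the top of the wire $*$. The only effect of $P_z$ on the components is to join that top to the tops of the wires $(i_j,z_{i_j})$, and to make their component reach level $r$. The numbers of nodes and edges, and of components reaching each level, are independent of $z$ and $g$.
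- If it consists of level $r$ alone, the subgraph is the disjoint union of $P_z$ and an outer part. Both its Betti numbers equal $\kappa_z$ plus a constant.

Finally, $m-m/p\ge m/2$ and $\mathrm{vol}_u\le2|E|\le18Tm$. ∎

**Proof of Lemma 6.** Fix the seed, which is independent of $g$. Let $Z$ consist of $F$ and the states, at layers $0,\dots,L-1$, of the $2s+1$ wire bottoms and the virtual node. Targets receive messages from no other nodes. By induction on the layer, the output of each target is a function of $Z$. Also,

$$
H(Z)\le(2s+2)Lw\lceil\log_2n\rceil+H(F).
$$

The bits $g(z)$ are independent, so $\sum_zI(g(z);Z)\le I(g;Z)\le H(Z)$. By Pinsker's inequality, a function of $Z$ equals $g(z)$ with probability at most $\frac12+\sqrt{I(g(z);Z)/2}$. Average over $z$, using concavity of the square root, and then over the seed. ∎

**Proof of Lemma 7.** Partition the nodes into cells. Each outer node is its own cell, the states with a given $j$ form a cell, and so do the gates with a given $(j,\sigma)$. Every $\pi_j^\sigma$ is a bijection. Hence the number of neighbors that a node has in a cell depends only on the two cells, and not on $g$. These numbers determine all degrees and WL colors, also when one outer node is marked.

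The space of vectors that are constant on cells is invariant under the adjacency matrix and the degree matrix. Their restrictions to it do not depend on $g$, and it contains the indicator vector of every outer node. So for any function of the adjacency matrix or of either Laplacian, the column at an outer node is independent of $g$.

Applied to powers of the adjacency matrix, this shows that distances from an outer node are constant on cells and independent of $g$. The counts $N^0$ and $N^1$ at a target are therefore independent of $g$.

Both ends of an edge at a target are outer, and their neighbor sets do not depend on $g$. This fixes the Jaccard index. The curvature depends in addition on distances from the target and its neighbors. All these nodes are outer, so the curvature is fixed too.

Only the pattern counts remain. Tag each inner node with the wire to which it is adjacent. The subgraph induced by a set of nodes is determined by its outer nodes and the tagged graph induced by its inner nodes. So all counts at targets and their edges are determined by how often each tagged graph with at most $\ell$ nodes occurs as an induced inner subgraph. This is a list of $O_\ell(s^\ell)$ integers, each at most $n^\ell$. ∎

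**Proof of the lower bound in Theorem 1(c).** Let $s$ be the largest even integer with $288(4s+8)\le1/\epsilon$, so that $s=\Theta(1/\epsilon)$. Use Lemma 4(i). For small $\epsilon$ we have $m\ge r$ and $\lceil\log_2n\rceil\le3\cdot2^{s/2}$.

Suppose a network on $n$ nodes estimates $\rho^i(r,r)$ with error $\epsilon$. By Lemma 5, the normalized value at a target is one of two fixed numbers, at least $1/(36T)$ apart. Round the output to the nearer one. By Markov's inequality, this gives the wrong label with probability at most $72T\epsilon\le1/4$.

Lemma 6, with $H(F)=0$, now gives $(2s+2)Lw\lceil\log_2n\rceil\ge2^{s-3}$. Therefore

$$
Lw\ge\frac{2^{s/2}}{48(s+1)}=2^{\Omega(1/\epsilon)}. \qquad ∎
$$

**Proof of Theorem 3.** Let $k\to\infty$, put $d=\lceil c\log_2k\rceil$, and use Lemma 4(ii) with a uniformly random $g$. A suitable prime exists by Bertrand's postulate. Then $D=\Theta(k^{1+c})$, and

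$$
s=ck\log_2k+O(k),\qquad \log_2n=(1+c)k\log_2k+O(k),\qquad T=O(k^{2+c}\log k).
$$

So there are $2^s=n^{c/(1+c)+o(1)}$ targets, and $T=o(\log^{2+c}n)$. Lemma 5 gives $|E|\le3n$.

Part (a) follows from Lemma 5 and (2).

For (b), apply Theorem 2(b) to $\rho^0(2,2)$ with $\epsilon=1/(288T)$, and round as in the previous proof. Each label is correct with probability at least $3/4$. A majority vote over $O(\log n)$ independent runs makes all labels correct with probability $1-o(1)$.

For (c), Lemma 7 gives $H(F)=\log^{O(1)}n$. If $Lw\le n^\eta$, the numerator in Lemma 6 is $o(2^s)$, because $\eta<c/(1+c)$. The accuracy is therefore at most $1/2+o(1)$. ∎
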